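\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title[A maximum principle for planar Bingham flows]{A maximum principle for planar Bingham flows: $C^1$ regularity and the size of the exact penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that steady planar Bingham flows and their Huber regularizations obey a maximum principle. It concerns two explicit combinations of the vorticity and the strain rate. We deduce that the velocity of a planar Bingham flow is of class $C^1$ in the interior, across the yield surfaces, whenever the force is in $L^q$ with $q>2$. The regularized velocities converge to it locally in $C^1$. We also show that the pressure at an interior point is bounded by the logarithm of the effective viscosity at that point. For periodic flows, the $L^1$--penalization of the incompressibility condition is therefore exact with a parameter of order $\log\beta$, where $\beta$ is the regularization parameter. An explicit flow with an inflow boundary requires a parameter of at least this order.
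\end{abstract}
\maketitle

\section{Introduction}
A numerical method for a Bingham fluid has to deal with a nondifferentiable dissipation and with the incompressibility constraint. A common remedy for the first difficulty is the Huber regularization \cite{DlRG}, in which the rigid phase is replaced by a fluid of large viscosity $\beta$. For the second one, Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino \cite{GLM} proposed to add $\sigma\|\Div\bu\|_{L^1}$ to the energy, with the aim of enforcing the constraint at a finite value of $\sigma$. One then needs to know how large $\sigma$ must be as $\beta\to\infty$. The smallest admissible value is half the oscillation of the pressure (Proposition \ref{p:exact}), so this is a question about pointwise estimates.

The pressure and the vorticity present the same obstacle to such estimates. They are singular integrals of the deviatoric stress and of the strain rate, respectively, and singular integrals are not bounded on $L^\infty$. For energies depending on the modulus of the full gradient, there is a scalar subsolution that controls the whole gradient \cite{Uh}. We are not aware of an earlier counterpart for non-Newtonian fluids.

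The regularity theory of Bingham flows is mainly due to Fuchs and Seregin \cite{FS1,FS2,FS3}. The velocity belongs to $H^2_{\rm loc}$ and the strain rate is locally bounded. In the plane, the strain rate is continuous \cite{Se}. These properties do not imply that the velocity is Lipschitz: near the origin, the field $\log\log(1/|x|)\,(-x_2,x_1)$ has all of them. To our knowledge, the boundedness of the vorticity of a planar Bingham flow has not been established. Without a yield stress, planar flows have H\"older continuous gradient and pressure \cite{KMS,DKS}. However, for the Huber law the usual hole--filling argument gives a H\"older exponent of order $1/\beta$, and a pressure bound that is a power of $\beta$. The bound that is readily uniform in $\beta$ is in $BMO$, as in perfect plasticity \cite{BF}.

The main contribution of this paper is a maximum principle. Let $\mu$ be the viscosity, $g$ the yield stress and $k=g/\sqrt2$. Let $\omega$ be half the vorticity and $\pm\gamma$ the eigenvalues of the strain rate. For a planar Bingham flow driven by a conservative force, both functions
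\[
\pm\,\omega+\frac1\mu\sqrt{k(k+2\mu\gamma)}
\]
attain their maximum over any compactly contained subdomain on its boundary. Theorem \ref{t:max} and Corollary \ref{c:limit} give this statement for general forces and for the Huber law, with a constant that depends on neither $g$ nor $\beta$. Proposition \ref{p:concave} extends it, without force, to other concave flow curves. The proof uses a viscous version of the relations of Hencky and Geiringer along the slip lines of a perfectly plastic solid \cite[Ch.~VI]{Hill}. The result resembles the invariant regions of \cite{CCS}.

We draw two consequences. First, the full velocity gradient has an interior modulus of continuity independent of $\beta$. Hence planar Bingham flows are of class $C^1$, and the Huber approximations converge in $C^1_{\rm loc}$ (Theorem \ref{t:C1}). Second, the pressure satisfies the interior estimate
\[
|p(x)|\le C_q\,g\log\frac{\nu(x)}{2\mu}+Cg,
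\]
where $\nu(x)\le2\mu+\beta$ is the effective viscosity at $x$ (Theorem \ref{t:pressure}). For periodic flows, a penalty parameter of order $g\log\beta$ is thus exact. Nothing is assumed about the shape or the number of the rigid zones.

Our estimates are two--dimensional, and they are interior estimates when there are walls. We do not know whether the logarithm can be removed in the periodic case, or whether the pressure estimate holds up to a no--slip wall. With inflow data, the threshold does grow at least like $\log\beta$ in an explicit example (Proposition \ref{p:lower}).

The paper is arranged as follows. Section \ref{s:problem} states the problems and identifies the penalty threshold. Section \ref{s:second} collects the estimates for second derivatives. The maximum principle is proved in Section \ref{s:max}, and the $C^1$ estimate in Section \ref{s:conv}. Section \ref{s:pressure} deals with the pressure and the penalty parameter.

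\subsection{Preliminaries}
Matrices carry the Frobenius norm, and $\E\bu=\frac12(\nabla\bu+\nabla\bu^\top)$. For a divergence--free planar field $\bu$ we set
\[
\omega=\tfrac12(\partial_1u_2-\partial_2u_1),\qquad
\be=(\varepsilon_1,\varepsilon_2)=(\E_{12}\bu,-\E_{11}\bu),\qquad
\gamma=|\be|=|\E\bu|/\sqrt2 .
\]
The pair $(\omega,\be)$ determines $\nabla\bu$ linearly, and
\begin{equation}\label{kin}
\Div\E\bu=\tfrac12\Delta\bu=(-\partial_2\omega,\partial_1\omega).
\end{equation}
We write $\mathbf a\wedge\mathbf b=a_1b_2-a_2b_1$. If $a,b\in H^1_{\rm loc}$ and one of them has compact support, then
\begin{equation}\label{null}
\int\nabla a\wedge\nabla b\,dx=0.
\end{equation}
The mean of $h$ over a set $U$ is $h_U$, and $A_r=B_r\setminus\overline{B_{r/2}}$. If $U=B_r$ or $U=A_r$ and $\nabla p=\Div G+\ff$ in $U$, the Ne\v cas inequality \cite[Ch.~I]{GR} gives
\begin{equation}\label{necas}
\|p-p_U\|_{L^2(U)}\le C\big(\|G\|_{L^2(U)}+r\|\ff\|_{L^2(U)}\big)
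\end{equation}
with an absolute constant. Throughout, $2<q<\infty$ and $\alpha=1-2/q$. Constants $C_q$ depend only on $q$.

\section{The constrained problem, its regularization and its penalization}\label{s:problem}
We consider two settings. In the \emph{Dirichlet case}, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $X=\mathbf H^1_0(\Omega)$, and $\bu_D\in\mathbf H^1(\Omega)$ is any divergence--free field. In the \emph{periodic case}, $\Omega=\mathbb R^2/\mathbb Z^2$, $X$ is the space of $\mathbf H^1$ fields with zero mean, $\bu_D=0$, and the force has zero mean. In local statements, periodic functions are regarded as functions on $\Omega=\mathbb R^2$.

Let $\mu,g>0$ and $\ff\in\mathbf L^q(\Omega)$. For $0<\beta<\infty$ let
\[
\Psi_\beta(A)=\begin{cases}g|A|-\frac{g^2}{2\beta}&\text{if }|A|\ge g/\beta,\\[2pt]
\frac\beta2|A|^2&\text{if }|A|<g/\beta,\end{cases}
\]
and let $\Psi_\infty(A)=g|A|$. We denote by $\bu_\beta$ the unique solution of
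\begin{equation}\label{B}\tag{B}
\min_{\bu\in\bu_D+X,\ \Div\bu=0}\ J_\beta(\bu):=\int_\Omega\big(\mu|\E\bu|^2+\Psi_\beta(\E\bu)-\ff\cdot\bu\big)\,dx .
\end{equation}
Thus $\bu_\infty$ is the Bingham flow. Since $\bu_D$ is arbitrary, our interior results apply to all local minimizers. Strong convexity and the bound $0\le\Psi_\infty-\Psi_\beta\le g^2/(2\beta)$ give
\begin{equation}\label{H1conv}
\mu\|\E(\bu_\beta-\bu_\infty)\|_{L^2}^2\le J_\infty(\bu_\beta)-J_\infty(\bu_\infty)\le\frac{g^2|\Omega|}{2\beta}.
\end{equation}

For $\beta<\infty$ there is a pressure $p_\beta\in L^2(\Omega)$, unique up to a constant, such that
\begin{equation}\label{euler}
\nabla p_\beta-\ff=\Div(\nu\,\E\bu_\beta),\qquad
\nu=\nu(\be)=2\mu+\frac{k}{\max(k/\beta,|\be|)},\qquad k=\frac g{\sqrt2}.
\end{equation}
We call $\nu$ the effective viscosity, and we represent the stress by $\bt=\bt(\be)=\nu(\be)\be$. For all $\be,\be'\in\mathbb R^2$,
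\begin{equation}\label{lip}
|\bt(\be)-\bt(\be')|\le\min\big\{2\mu|\be-\be'|+2k,\ \ 2\nu(\be')|\be-\be'|\big\}.
\end{equation}
The first bound is clear. For the second one, put $m=\max(k/\beta,|\be|)$, define $m'$ likewise, and write
\[
\frac{\be}{m}-\frac{\be'}{m'}=\frac{\be-\be'}{m'}+\frac{\be}{m}\,\frac{m'-m}{m'}.
\]

The penalized problem of \cite{GLM} is
\begin{equation}\label{EP}\tag{EP}
\min_{\bu\in\bu_D+X}\ J_\beta(\bu)+\sigma\|\Div\bu\|_{L^1}.
\end{equation}
Its threshold is given by the classical rule that the parameter must dominate the dual norm of a multiplier \cite{HM}.

\begin{prop}\label{p:exact}
Let $\beta<\infty$. The solution of \eqref{EP} equals $\bu_\beta$ if and only if
\[
\sigma\ge\sigma_\beta:=\tfrac12\osc_\Omega p_\beta\in[0,\infty].
\]
\end{prop}
\begin{proof}
By convexity and \eqref{euler}, $\bu_\beta$ solves \eqref{EP} if and only if
\[
\int_\Omega p_\beta\Div\bv\,dx+\sigma\|\Div\bv\|_{L^1}\ge0\qquad\text{for all }\bv\in X.
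\]
The divergence maps $X$ onto the $L^2$ functions with zero mean \cite[Ch.~I]{GR}. The supremum of $|\int p_\beta h|$ over such functions $h$ with $\|h\|_{L^1}=1$ is half the essential oscillation of $p_\beta$.
\end{proof}

\begin{remark}
A finite threshold is asserted in \cite[Th.~1]{GLM} without a pressure bound. The argument there selects $\sigma$ in terms of a minimizer that itself depends on $\sigma$, and an additional hypothesis is needed. Indeed, if $\bu_D=0$ and $\ff=\nabla\pi\in\mathbf L^2$ with $\pi\in H^1\setminus L^\infty$, then $\bu_\beta=0$, $p_\beta=\pi$ and $\sigma_\beta=\infty$.
\end{remark}

\section{Second--order estimates}\label{s:second}
In this section $\beta<\infty$, and we drop the index $\beta$. The stress is a Lipschitz and strongly monotone function of the strain rate. The difference quotient method therefore gives $\bu\in\mathbf H^2_{\rm loc}$ and $p\in H^1_{\rm loc}$; see \cite{GM,FS3}. Only this qualitative information is used.

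\begin{lema}\label{l:jac}
Let $Q=\nabla\be:\nabla\bt$. Almost everywhere in $\Omega$,
\begin{equation}\label{pw}
2\mu|\nabla\be|^2\le Q,\quad|\nabla\bt|^2\le\nu Q,\quad
|\nabla\omega|\le\sqrt2|\nabla\be|,\quad|\nabla p-\ff|\le\sqrt2|\nabla\bt|,
\end{equation}
and
\begin{equation}\label{jac}
Q=\nabla\omega\wedge(\nabla p-\ff)-\nabla\varepsilon_1\wedge\nabla\tau_2+\nabla\varepsilon_2\wedge\nabla\tau_1 .
\end{equation}
\end{lema}
\begin{proof}
On $\{\gamma>k/\beta\}$ the matrix $D\bt(\be)$ is symmetric with eigenvalues $2\mu$ and $\nu$. Almost everywhere on the complement, $\nabla\bt=\nu\nabla\be$. This gives the first two inequalities. Equations \eqref{kin} and \eqref{euler} read
\begin{align*}
(-\partial_2\omega,\partial_1\omega)&=(\partial_2\varepsilon_1-\partial_1\varepsilon_2,\ \partial_1\varepsilon_1+\partial_2\varepsilon_2),\\
\nabla p-\ff&=(\partial_2\tau_1-\partial_1\tau_2,\ \partial_1\tau_1+\partial_2\tau_2).
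\end{align*}
They give the other two inequalities, and their scalar product is \eqref{jac}.
\end{proof}

Fix a disc $B_{2R}=B_{2R}(x_0)$ with closure in $\Omega$, and a number $L$ such that
\begin{equation}\label{L}
\frac\mu R\|\E\bu\|_{L^2(B_{2R})}+R^\alpha\|\ff\|_{L^q(B_{2R})}\le gL .
\end{equation}
Unless stated otherwise, \emph{constants $C$ depend only on $q$ and $L$.} We pass to \emph{reduced units} by using the variable $(x-x_0)/R$ and replacing $\bu,p,\ff,\beta$ with $2\mu\bu/(kR)$, $p/k$, $R\ff/k$, $\beta/(2\mu)$. In these units $2\mu=k=R=1$, $\nu\ge1$, and $\|\be\|_{L^2(B_2)}+\|\ff\|_{L^q(B_2)}\le C$.

Let $\eta$ be a cut--off function and let $p_0,\bt_0$ be constants. We multiply \eqref{jac} by $\eta^2$ and use \eqref{null}, \eqref{pw} and Young's inequality. In reduced units this yields
\begin{equation}\label{cacc}
\int\eta^2|\nabla\be|^2\le C\int\eta|\nabla\eta|\big(|p-p_0|+|\bt-\bt_0|\big)|\nabla\be|+C\int\eta^2|\ff|^2 .
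\end{equation}
For $x\in B_1$ and $0<r\le1$ we define
\[
\Theta(r)=\Theta(x,r)=\int_{B_r(x)}|\nabla\be|^2+r^{2\alpha},\qquad[h]_r=h_{A_r(x)} .
\]

\begin{lema}\label{l:decay}
In reduced units, for $x\in B_1$ and $r\le1/2$,
\begin{align}
\Theta(r)&\le C/\log(1/r),\label{logdecay}\\
\Theta(r/2)&\le C\,\nu([\be]_r)\,\big(\Theta(r)-\Theta(r/2)\big).\label{hole}
\end{align}
\end{lema}
\begin{proof}
Take $\eta$ supported in $B_r(x)$, equal to one on $B_{r/2}(x)$, with $|\nabla\eta|\le C/r$. Take $p_0=[p]_r$. Since $\|\ff\|_{L^2(B_r(x))}\le Cr^\alpha$, inequalities \eqref{cacc} and \eqref{necas} give, for $r\le1$,
\begin{equation}\label{cacc2}
\int\eta^2|\nabla\be|^2\le C\Big(\frac1r\|\bt-\bt_0\|_{L^2(A_r)}+r^\alpha\Big)\|\eta\nabla\be\|_{L^2(A_r)}+Cr^{2\alpha}.
\end{equation}
The choice $r=1$, $\bt_0=0$ shows that $\Theta(1/2)\le C$.

Now let $r\le1/2$, $\bt_0=\bt([\be]_r)$, and
\[
d=\Theta(r)-\Theta(r/2)=\int_{A_r}|\nabla\be|^2+(1-4^{-\alpha})r^{2\alpha}.
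\]
Poincar\'e's inequality gives $\|\be-[\be]_r\|_{L^2(A_r)}\le Cr\sqrt d$. Inserting the second bound of \eqref{lip} in \eqref{cacc2}, we obtain \eqref{hole}. The first bound gives $\Theta(r/2)\le C(d+\sqrt d)\le C\sqrt d$.

Hence $\Theta_j=\Theta(2^{-j})$ satisfies $\Theta_{j+1}^2\le C_0(\Theta_j-\Theta_{j+1})$ for $j\ge1$. Put $M=\max(2C_0,\Theta_1)$. If $\Theta_j\le M/j$ and $\Theta_{j+1}>M/(j+1)$, then $M<C_0(j+1)/j$, which is false. So $\Theta_j\le M/j$ for all $j$, and \eqref{logdecay} follows.
\end{proof}

The next lemma is Widman's hole--filling argument \cite{Wi}, with the dependence on the viscosity made explicit.

\begin{lema}\label{l:iter}
In reduced units, let $x\in B_1$, $\rho\le1/2$, $r_j=2^{-j}\rho$ and $K\ge1$. If $\nu([\be]_{r_j})\le K$ for $0\le j<i$, then
\[
\big|[\nabla\bu]_{r_i}-[\nabla\bu]_\rho\big|\le CK\,\Theta(\rho)^{1/2},\qquad
\big|[p]_{r_i}-[p]_\rho\big|\le CK^2\,\Theta(\rho)^{1/2}.
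\]
Moreover, for each fixed $\beta<\infty$, $\nabla\bu$ and $p$ are locally H\"older continuous in $\Omega$.
\end{lema}
\begin{proof}
By \eqref{hole}, $\Theta(r_j)\le(1-\frac1{CK})^j\,\Theta(\rho)$ for $j\le i$. Let $j<i$ and $r=r_j$. Poincar\'e's inequality, \eqref{pw}, \eqref{lip} and \eqref{necas} give
\[
\|\nabla\bu-[\nabla\bu]_r\|_{L^2(B_r(x))}\le Cr\,\Theta(r)^{1/2},\qquad
\|p-[p]_r\|_{L^2(B_r(x))}\le CKr\,\Theta(r)^{1/2}.
\]
These bound the differences of consecutive means, and we sum the geometric series. With $K=1+\beta$ the hypothesis holds for all $x$ and $i$, so Campanato's criterion gives the last assertion.
\end{proof}

\section{The maximum principle}\label{s:max}
We return to the original units. For $0<\beta\le\infty$ define
\[
\kappa(\gamma)=\sqrt{k(k+2\mu\gamma)},\qquad
\Gamma_\beta(\gamma)=\frac1\mu\big(\kappa(\gamma)-\kappa(k/\beta)\big)_+,\qquad
w^\pm=\omega\pm\Gamma_\beta(\gamma).
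\]
Put $s=k/\kappa$. For $\gamma>k/\beta$ we have $0<s<1$ and
\begin{equation}\label{rel}
\kappa=s\nu\gamma,\qquad\nu(1-s^2)=2\mu,\qquad\kappa'=\mu s,\qquad\Gamma_\beta'=s .
\end{equation}
In particular, $0\le\Gamma_\beta(\gamma)\le\gamma$ for all $\gamma\ge0$.

\subsection{A diagonal form of the equations}
Let $\beta<\infty$. On the open set $Y=\{\gamma>k/\beta\}$ write $\be=\gamma(\cos\phi,\sin\phi)$. The angle $\phi$ is only defined locally, but
\[
\nabla\phi=\gamma^{-2}(\varepsilon_1\nabla\varepsilon_2-\varepsilon_2\nabla\varepsilon_1)
\]
is defined on all of $Y$. The directions of maximal shear are
\[
\mathbf t=(\cos\tfrac\phi2,\sin\tfrac\phi2),\qquad\mathbf n=(-\sin\tfrac\phi2,\cos\tfrac\phi2).
\]
Subscripts $t,n$ denote components of vectors, and directional derivatives of scalars, in this frame.

\begin{lema}\label{l:diag}
Let $\mathbf A^\pm=\nabla p-\ff\mp\kappa\nabla\phi$. Almost everywhere in $Y$,
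\begin{equation}\label{diag}
A^\pm_t=-\nu(1\pm s)\,w^\pm_n,\qquad A^\pm_n=\nu(1\mp s)\,w^\pm_t .
\end{equation}
The functions $Q^\pm=\nabla w^\pm\wedge\mathbf A^\pm$ satisfy
\begin{equation}\label{Qpm}
Q^\pm\ge\mu|\nabla w^\pm|^2,\qquad
\nabla\kappa\wedge\nabla\phi\le\frac{\kappa'}{4\gamma\nu(1-s^2)}\,Q^+=\frac s{8\gamma}\,Q^+ .
\end{equation}
\end{lema}
\begin{proof}
We have $\E\bu=\gamma\mathbf N$, where $\mathbf N=\mathbf t\otimes\mathbf n+\mathbf n\otimes\mathbf t$. Since $\partial\mathbf N/\partial\phi=\mathbf n\otimes\mathbf n-\mathbf t\otimes\mathbf t$, a scalar $h$ satisfies
\[
\Div(h\mathbf N)=(h_n-h\phi_t)\,\mathbf t+(h_t+h\phi_n)\,\mathbf n .
\]
The right--hand side of \eqref{kin} is $-\omega_n\mathbf t+\omega_t\mathbf n$. Taking $h=\gamma$, we find
\begin{equation}\label{phi}
\gamma\phi_t=\omega_n+\gamma_n,\qquad\gamma\phi_n=\omega_t-\gamma_t .
\end{equation}
Next take $h=\nu\gamma$, so that $\nabla h=\nu(1-s^2)\nabla\gamma$. From \eqref{euler} and \eqref{phi},
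\[
(\nabla p-\ff)_t=-\nu(\omega_n+s^2\gamma_n),\qquad(\nabla p-\ff)_n=\nu(\omega_t-s^2\gamma_t).
\]
Since $\kappa=s\nu\gamma$, it follows that
\begin{align*}
A^+_t&=-\nu\big(\omega_n+s^2\gamma_n+s\omega_n+s\gamma_n\big)=-\nu(1+s)(\omega_n+s\gamma_n),\\
A^+_n&=\nu\big(\omega_t-s^2\gamma_t-s\omega_t+s\gamma_t\big)=\nu(1-s)(\omega_t+s\gamma_t).
\end{align*}
This is \eqref{diag} for the upper sign. For the lower sign, replace $s$ by $-s$. Consequently
\[
Q^\pm=\nu(1\mp s)(w_t^\pm)^2+\nu(1\pm s)(w_n^\pm)^2,
\]
and $\nu(1-s)=2\mu/(1+s)\ge\mu$.

Finally, we substitute $\nabla\omega=\nabla w^+-s\nabla\gamma$ in \eqref{phi} and complete the squares:
\begin{align*}
\gamma\,\nabla\gamma\wedge\nabla\phi&=\gamma_tw^+_t-(1+s)\gamma_t^2-\gamma_nw^+_n-(1-s)\gamma_n^2\\
&\le\frac{(w_t^+)^2}{4(1+s)}+\frac{(w_n^+)^2}{4(1-s)}=\frac{Q^+}{4\nu(1-s^2)} .
\end{align*}
Multiplying by $\kappa'/\gamma\ge0$ completes the proof.
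\end{proof}

Formally, for $\mu=0$ and $\ff=0$ we have $s=1$ and $\kappa=k$. Then \eqref{diag} contains Hencky's relations, which say that $p\mp k\phi$ is constant along one of the two families of slip lines.

\subsection{Proof of the principle}
The term $\kappa\nabla\phi$ is absent outside $Y$, so testing either half of \eqref{diag} alone would produce an uncontrolled contribution on $\partial Y$. These two contributions cancel when both halves are tested at the same level, because $w^+=w^-$ on $\partial Y$.

\begin{teo}\label{t:max}
Let $\beta<\infty$, and let $D$ be a bounded open set with $\overline D\subset\Omega$. For each choice of sign, the solution $\bu_\beta$ of \eqref{B} satisfies
\begin{equation}\label{max}
\max_{\overline D}\big(\pm\omega+\Gamma_\beta(\gamma)\big)\le
\max_{\partial D}\big(\pm\omega+\Gamma_\beta(\gamma)\big)+\frac{C_q}\mu\,|D|^{\alpha/2}\,\|\ff\|_{L^q(D)} .
\end{equation}
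\end{teo}
\begin{proof}
Equation \eqref{euler} is invariant under $(\bu,p,\ff)\mapsto-(\bu,p,\ff)$, so it suffices to estimate $w^+$. By Lemma \ref{l:iter}, $\nabla\bu$ is continuous on $\overline D$. Let $\ell>\max_{\partial D}w^+$ and set, in $D$,
\[
z^\pm=(w^\pm-\ell)_+,\qquad Z=\kappa(\gamma)(z^+-z^-),\qquad D_\ell=\{w^+>\ell\}.
\]
These three functions belong to $H^1(D)$ and vanish outside $D_\ell$, whose closure is compact in $D$. Moreover, $0\le z^+-z^-\le2\Gamma_\beta(\gamma)\le2\gamma$, and $Z=0$ outside $Y$.

We claim that
\begin{equation}\label{twonull}
\int_D\nabla(z^++z^-)\wedge\nabla p=0,\qquad\int_{D\cap Y}\nabla Z\wedge\nabla\phi=0 .
\end{equation}
The first identity is \eqref{null}. For the second one, let $Z_j=Z\varepsilon_j/\max(\gamma,k/\beta)^2\in H^1_0(D)$. The field $\be/|\be|^2$ is divergence--free in the variable $\be$. Therefore
\[
\nabla Z_1\wedge\nabla\varepsilon_2-\nabla Z_2\wedge\nabla\varepsilon_1
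\]
equals $\nabla Z\wedge\nabla\phi$ in $Y$, and it vanishes almost everywhere outside $Y$. Now apply \eqref{null}.

In $D\cap Y$, Lemma \ref{l:diag} gives
\begin{align*}
\nabla(z^++z^-)&\wedge(\nabla p-\ff)-\nabla Z\wedge\nabla\phi\\
&=\nabla z^+\wedge\mathbf A^++\nabla z^-\wedge\mathbf A^--(z^+-z^-)\,\nabla\kappa\wedge\nabla\phi\\
&\ge\Big(1-\frac s4\Big)\mathbf 1_{\{w^+>\ell\}}Q^++\mathbf 1_{\{w^->\ell\}}Q^-\\
&\ge\frac{3\mu}4\big(|\nabla z^+|^2+|\nabla z^-|^2\big).
\end{align*}
Almost everywhere in $D\setminus Y$ we have $\nabla z^\pm=\mathbf 1_{\{\omega>\ell\}}\nabla\omega$ and $\nabla p-\ff=(2\mu+\beta)(-\partial_2\omega,\partial_1\omega)$. On that set, therefore,
\[
\nabla(z^++z^-)\wedge(\nabla p-\ff)=(2\mu+\beta)\big(|\nabla z^+|^2+|\nabla z^-|^2\big).
\]
Integrating over $D$ and using \eqref{twonull}, we obtain
\[
\frac{3\mu}4\int_D\big(|\nabla z^+|^2+|\nabla z^-|^2\big)\le\int_{D_\ell}|\ff|\,\big(|\nabla z^+|+|\nabla z^-|\big).
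\]
Hence $\|\nabla z^+\|_{L^2}\le2\mu^{-1}\|\ff\|_{L^q(D)}|D_\ell|^{\alpha/2}$.

For $\ell'>\ell$, the Sobolev inequality $\|z^+\|_{L^2}\le\|\nabla z^+\|_{L^1}$ now gives
\[
(\ell'-\ell)|D_{\ell'}|\le\int_Dz^+\le|D_\ell|\,\|\nabla z^+\|_{L^2}\le\frac2\mu\|\ff\|_{L^q(D)}|D_\ell|^{1+\alpha/2}.
\]
By Stampacchia's lemma \cite[Ch.~II, Lemma B.1]{KS}, $|D_\ell|=0$ when $\ell$ exceeds the right--hand side of \eqref{max}.
\end{proof}

A gradient can be moved from $\ff$ to the pressure. The last term of \eqref{max} can thus be omitted for conservative forces, such as gravity.

\subsection{Other flow curves}
In the absence of a force, the principle holds for general concave flow curves. The following statement covers, for instance, the regularizations of Bercovier--Engelman and of Papanastasiou. It is not used later.

\begin{prop}\label{p:concave}
Let $T$ be concave on $[0,\infty)$, with $T(0)=0$ and $0<m\le T'\le M$. Let $\bu\in\mathbf H^1_{\rm loc}(\Omega)$ be divergence--free and solve $\Div(\nu\E\bu)=\nabla p$ with $\nu=T(\gamma)/\gamma$. Set
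\[
s=\sqrt{1-\gamma T'/T},\qquad\Gamma(\gamma)=\int_0^\gamma s .
\]
Then, for $D$ as in Theorem \ref{t:max}, the functions $\pm\omega+\Gamma(\gamma)$ attain their maxima over $\overline D$ on $\partial D$.
\end{prop}
\begin{proof}
The eigenvalues $T'$ and $T/\gamma$ of $D\bt$ lie in $[m,M]$. The arguments of Section \ref{s:second}, with a constant $K$, give interior H\"older estimates for $\nabla\bu$ that depend on $T$ only through $m$ and $M$.

Suppose first that $T$ is smooth, and linear near $0$. Put $\kappa=sT$. The function $\kappa^2=T(T-\gamma T')$ is smooth, nonnegative and nondecreasing, and it vanishes near $0$. So $\kappa$ is locally Lipschitz and nondecreasing. Since $\nu(1-s^2)=T'$, the proof of Lemma \ref{l:diag} gives
\[
Q^+\ge\tfrac m2|\nabla w^+|^2,\qquad\nabla\kappa\wedge\nabla\phi\le C'Q^+\qquad\text{in }D,
\]
where $w^+=\omega+\Gamma(\gamma)$ and $C'$ depends on $T$ and $\max_{\overline D}\gamma$. If $\max_{\overline D}w^+>\max_{\partial D}w^+$, choose $\ell$ between these numbers such that $z=(w^+-\ell)_+$ satisfies $C'z\le1/2$. As in \eqref{twonull},
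\[
0=\int_D\big(\nabla z\wedge\nabla p-\nabla(\kappa z)\wedge\nabla\phi\big)\ge\frac12\int_{\{z>0\}}Q^+ .
\]
Hence $z=0$, a contradiction. The other sign follows by symmetry.

In general, approximate $T'$ almost everywhere by smooth nonincreasing functions $T_j'$ that take values in $[m,M]$ and are constant near $0$. Let $\bu_j$ be the corresponding flows in a smooth neighbourhood of $\overline D$, with the boundary values of $\bu$. Monotonicity gives
\[
m\|\E(\bu_j-\bu)\|_{L^2}\le\sqrt2\,\|T_j(\gamma)-T(\gamma)\|_{L^2}\to0.
\]
By the H\"older estimates, $\nabla\bu_j\to\nabla\bu$ uniformly on $\overline D$. Also $\Gamma_j\to\Gamma$ locally uniformly, so the assertion passes to the limit.
\end{proof}

\section{$C^1$ regularity and convergence analysis}\label{s:conv}
Hole filling is effective on the scales where the mean strain rate is not small, and the maximum principle is effective as soon as it becomes small. Alternatives of this kind are familiar for scalar problems in the plane; see for example \cite{DS}.

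\begin{lema}\label{l:point}
Let $\beta<\infty$. In reduced units, for $x\in B_1$ and $\rho\le1/2$,
\[
\big|\nabla\bu(x)-[\nabla\bu]_\rho\big|\le C\,\Theta(x,\rho)^{1/4}.
\]
\end{lema}
\begin{proof}
Put $\delta=\Theta(\rho)^{1/4}$, $K=1+1/\delta$ and $r_j=2^{-j}\rho$. By \eqref{logdecay}, $\delta\le C$, so $K\Theta(\rho)^{1/2}\le C\delta$. If $\nu([\be]_{r_j})\le K$ for all $j$, the claim follows from Lemma \ref{l:iter} by letting $i\to\infty$.

Otherwise, let $r=r_i$ be the first radius at which $\nu([\be]_r)>K$. By Lemma \ref{l:iter} and the formula for $\nu$,
\begin{equation}\label{stop}
\big|[\nabla\bu]_r-[\nabla\bu]_\rho\big|\le C\delta,\qquad|[\be]_r|<\delta,\qquad1/\beta<\delta .
\end{equation}
By Poincar\'e's inequality, Fubini's theorem and the Sobolev embedding on circles, there is $r'\in(r/2,r)$ such that
\[
\max_{\partial B_{r'}(x)}\big|\nabla\bu-[\nabla\bu]_r\big|\le C\Theta(r)^{1/2}\le C\delta .
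\]
On this circle $|\omega-[\omega]_r|\le C\delta$ and $\Gamma_\beta(\gamma)\le\gamma\le C\delta$. We apply Theorem \ref{t:max} in $B_{r'}(x)$ with both signs. Since $r^\alpha\le\delta^2$, we get
\[
|\omega(x)-[\omega]_r|+\Gamma_\beta(\gamma(x))\le C\delta .
\]
In reduced units,
\[
\sqrt{1+\gamma(x)}\le\sqrt{1+1/\beta}+\tfrac12\Gamma_\beta(\gamma(x))\le1+C\delta .
\]
Thus $\gamma(x)\le C\delta$, and $|\nabla\bu(x)-[\nabla\bu]_r|\le C\delta$. Together with \eqref{stop}, this proves the lemma.
\end{proof}

\begin{teo}\label{t:C1}
Let $0<\beta\le\infty$. The solution $\bu_\beta$ of \eqref{B} belongs to $C^1(\Omega)$. If it satisfies \eqref{L}, then for distinct $x,y\in B_R$,
\begin{equation}\label{modulus}
|\E\bu_\beta(x)|\le C\,\frac g\mu,\qquad
|\nabla\bu_\beta(x)-\nabla\bu_\beta(y)|\le C\,\frac g\mu\Big(\log\frac{4R}{|x-y|}\Big)^{-1/4},
\end{equation}
where $C$ depends only on $q$ and $L$. Moreover, $\bu_\beta\to\bu_\infty$ in $C^1_{\rm loc}(\Omega)$ as $\beta\to\infty$.
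\end{teo}
\begin{proof}
Let $\beta<\infty$ and use reduced units. Lemma \ref{l:point} with $\rho=1/2$ gives the first bound.

Suppose that $r=4|x-y|\le1/2$, so that $B_{r/2}(y)\subset B_r(x)$. By Poincar\'e's inequality, the means of $\nabla\bu$ over $A_r(x)$ and $A_{r/2}(y)$ differ by at most $C\Theta(x,r)^{1/2}$. Lemma \ref{l:point}, applied at $x$ and at $y$, and \eqref{logdecay} give the second bound. For larger distances, divide the segment from $x$ to $y$ into sixteen equal parts.

By \eqref{H1conv} and Korn's inequality, $\bu_\beta\to\bu_\infty$ in $\mathbf H^1$. If $\bu_\infty$ satisfies \eqref{L}, then $\bu_\beta$ satisfies it with $L+1$ for large $\beta$. The Arzel\`a--Ascoli theorem gives convergence in $C^1_{\rm loc}$, and \eqref{modulus} passes to the limit.
\end{proof}

\begin{coro}\label{c:limit}
The maximum principle \eqref{max} also holds for the Bingham flow $\bu_\infty$. In the periodic case, for all $g>0$ and $0<\beta\le\infty$,
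\[
\big\||\omega|+\Gamma_\beta(\gamma)\big\|_{L^\infty}\le\frac{C_q}\mu\,\|\ff\|_{L^q}.
\]
In particular, the bound for the vorticity is independent of the yield stress.
\end{coro}
\begin{proof}
The first assertion follows from the convergence in $C^1_{\rm loc}$. For the same reason, we may assume $\beta<\infty$ in the second one. Integrating \eqref{jac} over the torus gives $\|\nabla\be\|_{L^2}\le\|\ff\|_{L^2}/\mu$. Since $\nabla\bu$ has zero mean, $\|\nabla\bu\|_{H^1}\le C_q\|\ff\|_{L^q}/\mu$. Hence $|\nabla\bu|\le C_q\|\ff\|_{L^q}/\mu$ on some circle of radius between $1$ and $2$. We apply Theorem \ref{t:max} in the enclosed disc, which contains a period cell.
\end{proof}

\section{The fluid's pressure and the penalty parameter}\label{s:pressure}
\subsection{A pointwise estimate}
We first show that the second derivatives of the velocity are exponentially small, in an integral sense, where the pressure is large.

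\begin{lema}\label{l:weight}
Let $\beta<\infty$, use reduced units, and normalize $p_{B_1}=0$. There are constants $c_0>c>0$, depending only on $q$ and $L$, such that
\begin{equation}\label{JN}
\int_Be^{c_0|p-p_B|}\le C|B|\qquad\text{for every disc }B\subset B_{3/4},
\end{equation}
and
\begin{equation}\label{weight}
\int_{B_{1/2}}e^{c|p|}\,|\nabla\be|^2\le C .
\end{equation}
\end{lema}
\begin{proof}
By Theorem \ref{t:C1}, $\gamma\le|\bt|=\nu\gamma\le C$ in $B_1$. By \eqref{necas}, the mean square oscillation of $p$ on every disc in $B_1$ is at most $C$. The John--Nirenberg inequality gives \eqref{JN}. Furthermore, \eqref{pw} implies
\begin{equation}\label{key}
\gamma|\nabla\bt|^2\le CQ,\qquad\gamma|\nabla\bt|\le C\sqrt Q\qquad\text{in }B_1.
\end{equation}

Let $0<c\le\min(1,\alpha c_0)$ and $W=e^{\pm cp}$. Let $\eta$ be a cut--off function supported in $B_{3/4}$ and equal to one on $B_{1/2}$. We multiply \eqref{jac} by $\eta^2W$, which is allowed because $p$ is continuous. By \eqref{null},
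\begin{align*}
\int\eta^2W\,\nabla\omega\wedge\nabla p&=\mp\frac1c\int W\,\nabla\omega\wedge\nabla(\eta^2),\\
\int\eta^2W\,\nabla\varepsilon_i\wedge\nabla\tau_j&=-\int\varepsilon_i\,\nabla(\eta^2W)\wedge\nabla\tau_j .
\end{align*}
We have $|\nabla W|\le cW(\sqrt2|\nabla\bt|+|\ff|)$. Using \eqref{pw} and \eqref{key}, we find
\[
\int\eta^2WQ\le\frac Cc\int\eta|\nabla\eta|W\sqrt Q+C\int\eta^2W|\ff|\sqrt Q+Cc\int\eta^2WQ ,
\]
with $C$ independent of $c$. Fix $c$ so small that $Cc\le1/2$. Young's and H\"older's inequalities then give
\[
\int\eta^2WQ\le C\int_{B_{3/4}}W(1+|\ff|^2)\le C\Big(\int_{B_{3/4}}W^{1/\alpha}\Big)^\alpha .
\]
This is bounded, by \eqref{JN} and $|p_{B_{3/4}}|\le C$. Adding the estimates for the two signs proves \eqref{weight}.
\end{proof}

\begin{teo}\label{t:pressure}
Let $\beta<\infty$ and assume \eqref{L}. For every $x\in B_{R/4}$,
\begin{equation}\label{pressure}
\big|p_\beta(x)-(p_\beta)_{B_R}\big|\le
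C_q\,g\log\Big(1+\frac1{2\mu}\min\Big\{\beta,\frac g{|\E\bu_\beta(x)|}\Big\}\Big)+Cg ,
\end{equation}
where $C$ depends only on $q$ and $L$.
\end{teo}
\begin{proof}
Use reduced units with $p_{B_1}=0$, and put $\nu_*=\nu(\be(x))\ge1$. We first prove that
\begin{equation}\label{first}
|p(x)|\le C\log(2\nu_*).
\end{equation}
Let $M=C_1\log(2\nu_*)$, with $C_1$ to be chosen, and let $r_j=2^{-j-2}$. The bound on the mean oscillation of $p$ gives $|[p]_{r_0}|\le C$ and $|[p]_{r_{j+1}}-[p]_{r_j}|\le C$. If $|[p]_{r_j}|\le M$ for all $j$, then $|p(x)|\le M$. Otherwise, let $\rho=r_i$ be the first radius with $|[p]_\rho|>M$. Then $M\le C(i+1)$, and so
\[
\rho\le Ce^{-M/C},\qquad|[p]_{\rho/2}|\le M+C .
\]

Since $|p|\ge M-|p-[p]_\rho|$ and $c\le\alpha c_0<c_0$, inequality \eqref{JN} yields
\[
\int_{B_\rho(x)}\big(1+|p-[p]_\rho|\big)^2e^{-c|p|}\le C\rho^2e^{-cM}.
\]
We use \eqref{cacc} in $B_\rho(x)$ with $p_0=[p]_\rho$ and $\bt_0=0$, followed by the Cauchy--Schwarz inequality and \eqref{weight}:
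\[
\Theta(\rho/2)\le\frac C\rho\int_{B_\rho(x)}\big(1+|p-[p]_\rho|\big)|\nabla\be|+C\rho^{2\alpha}\le Ce^{-M/C}.
\]
In view of Lemma \ref{l:point}, we can choose $C_1=C_1(q,L)$ so large that
\[
\Theta(\rho/2)\le\nu_*^{-4},\qquad|[\be]_r-\be(x)|\le\frac1{2\nu_*}\quad\text{for all }r\le\rho/2 .
\]
Now $\max(1/\beta,|\be(x)|)=1/(\nu_*-1)\ge1/\nu_*$. Replacing $\be(x)$ by $[\be]_r$ reduces this maximum by at most one half. Hence $\nu([\be]_r)\le2\nu_*$ for all $r\le\rho/2$. Lemma \ref{l:iter} with $K=2\nu_*$ gives
\[
|p(x)-[p]_{\rho/2}|\le C\nu_*^2\,\Theta(\rho/2)^{1/2}\le C,
\]
and \eqref{first} follows.

It remains to make the coefficient of the logarithm independent of $L$. If $\gamma(x)\ge1$, then $\nu_*\le2$ and \eqref{first} suffices. If $\gamma(x)<1$, Theorem \ref{t:C1} provides $R_0=R_0(q,L)\le1/4$ such that $\gamma\le2$ on $B_{2R_0}(x)$ and $R_0^\alpha\|\ff\|_{L^q(B_2)}\le1$. On this disc, \eqref{L} holds with an absolute value of $L$. Applying \eqref{first} there, we obtain
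\[
|p(x)-p_{B_{R_0}(x)}|\le C_q\log(2\nu_*).
\]
Finally, $|p_{B_{R_0}(x)}|\le C$. Returning to the original units gives \eqref{pressure}.
\end{proof}

\begin{remark}
The pressures $p_\beta$ with zero mean are bounded in $L^2(\Omega)$, and each weak limit as $\beta\to\infty$ is a pressure of the Bingham flow. By Theorem \ref{t:C1}, such a limit satisfies \eqref{pressure} with $\beta=\infty$ almost everywhere in $B_{R/4}\cap\{\E\bu_\infty\ne0\}$.
\end{remark}

\subsection{Exactness with a logarithmic parameter}
\begin{coro}\label{c:exact}
In the periodic case there is a constant $C$, depending only on $q$ and $\|\ff\|_{L^q}/g$, with the following property. If $\beta<\infty$ and
\[
\sigma\ge C_q\,g\log\Big(1+\frac\beta{2\mu}\Big)+Cg,
\]
then the solution of \eqref{EP} is divergence--free and equals $\bu_\beta$. With such a choice of $\sigma$, the solutions of \eqref{EP} converge in $C^1(\mathbb R^2/\mathbb Z^2)$ to the Bingham flow as $\beta\to\infty$.
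\end{coro}
\begin{proof}
Testing \eqref{euler} with $\bu_\beta$ gives $\mu\|\E\bu_\beta\|_{L^2}\le C_q\|\ff\|_{L^q}$. So \eqref{L} holds with $R=4$ and $L=C_q\|\ff\|_{L^q}/g$, and $B_{R/4}$ contains a period cell. The assertions follow from Theorem \ref{t:pressure}, Proposition \ref{p:exact} and Theorem \ref{t:C1}.
\end{proof}

\subsection{A flow that requires the logarithm}
The following example is built on the classical stress field whose slip lines are logarithmic spirals \cite{Hill}.

\begin{prop}\label{p:lower}
Let $\Omega=(-1,1)\times(0,1)$ and let $N\ge3$ be an integer. There are data $\bu_D\in C^{N-1}(\overline\Omega)$ and $\ff\in C^{N-3}(\overline\Omega)$ such that, for all large $\beta$,
\[
\sigma_\beta\ge\frac g{2\sqrt2\,N}\log\beta-C ,
\]
where $C$ depends only on $N$, $\mu$ and $g$.
\end{prop}
\begin{proof}
In polar coordinates $(r,\vartheta)$, with $0<\vartheta<\pi$, set $a=\sqrt{N^2-1}$ and
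\[
\bu=r^Ne^{a\vartheta}\big(a\,\mathbf e_r-(N+1)\,\mathbf e_\vartheta\big),\qquad
p=2k\log r,\qquad\bu_D=\bu,\qquad\ff=-\mu\Delta\bu .
\]
A direct computation gives $\Div\bu=0$ and
\[
\E\bu=aNr^{N-1}e^{a\vartheta}\,(\mathbf e_r\otimes\mathbf e_r-\mathbf e_\vartheta\otimes\mathbf e_\vartheta),\qquad
\Div\Big(g\frac{\E\bu}{|\E\bu|}\Big)=\frac{2k}r\,\mathbf e_r=\nabla p .
\]
Thus $\bu$ satisfies the optimality condition of \eqref{B} for $\beta=\infty$, and $\bu=\bu_\infty$.

Let $\rho=\beta^{-1/(2N)}<1/4$. Let $\zeta$ be the piecewise linear function that equals $1$ on $[2\rho,1/2]$ and $0$ outside $[\rho,1]$. Fix $0\le h\in C_c^\infty(0,\pi)$ with integral one. The field $\bv=\zeta(r)h(\vartheta)\,\mathbf e_r/r$ belongs to $X$, and $\Div\bv=\zeta'h/r$. Therefore
\[
\|\Div\bv\|_{L^1}=2,\qquad\|\E\bv\|_{L^2}\le\frac C\rho,\qquad
\Big|\int_\Omega p\Div\bv\Big|\ge2k\log\frac1{4\rho}.
\]
For large $\beta$ we have $|\E\bu|\ge\rho^{N-1}\ge g/\beta$ on the support of $\bv$. There the Bingham stress of $\bu$ coincides with its regularized stress, and the effective viscosity is at most $C\rho^{1-N}$. We test both momentum equations with $\bv$ and subtract. By \eqref{lip} and \eqref{H1conv},
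\[
\Big|\int_\Omega(p_\beta-p)\Div\bv\Big|\le C\rho^{1-N}\|\E(\bu_\beta-\bu)\|_{L^2}\|\E\bv\|_{L^2}\le C\rho^{-N}\beta^{-1/2}=C .
\]
Consequently $2\sigma_\beta\ge|\int_\Omega p_\beta\Div\bv|\ge\frac kN\log\beta-C$.
\end{proof}

\end{document}
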